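# Universal critical values for the rank-based test of a bent line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based weighted CUSUM test for a change point in bent line regression has a null limit that depends on the design. We ask how large the statistic can be under the null hypothesis, over all designs with small leverages, once it is divided by the standard deviation of the threshold covariate. We give the exact answer for every continuous error distribution. If the errors have a square-integrable density, the least favourable law is Kolmogorov's. Otherwise it is the law of the maximum modulus of Brownian motion, provided the threshold covariate is the only regressor, and one further regressor leaves no finite critical value at all. The main tools are a representation of aligned Wilcoxon scores that needs no density and a conditional comparison with Brownian motion. For a single regressor we also give a critical value valid for every sample size, design and continuous error distribution.

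## 1. Introduction

Bent line regression describes a response that follows one line up to an unknown threshold of a covariate and continues along another. Examples include sediment transport as a function of stream discharge and running speed as a function of body mass. Since the threshold is identified only if the slopes differ, an analysis usually begins with a test of linearity. Zhang and Li (2016) proposed a robust test for this purpose. They fit the linear model by ranks and maximize a weighted cumulative sum of the residual scores.

For a shift in level, the residual CUSUM has Kolmogorov's limit law under standard conditions (Ploberger and Krämer, 1992). For a change in slope, the limit depends on the covariates. Zhang and Li therefore use a wild bootstrap, as do Zhong, Wan and Zhang (2022) for quantile regression. For a related two-sample statistic built on hinge functions, Sadhanala et al. (2019) leave open how strongly the limit depends on the underlying distribution and recommend permutation. We know of no sharp design-free bound for the bent line statistic.

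The error distribution raises a second difficulty. The theory of rank tests with estimated nuisance coefficients rests on asymptotic linearity (Jurečková, 1969, 1971; Hettmansperger and McKean, 2011; see Omelka, 2007, for second-order results). For Wilcoxon scores the slope of this linearization is proportional to $\int f^2$, where $f$ is the error density. The theory therefore excludes $\chi^2_1$ errors, for example, although the ranks of the errors themselves are distribution-free.

In this article we determine the least favourable null distribution for each continuous error law. Only three answers occur. At the 5% level, the smallest asymptotically universal critical values of the standardized statistic are as follows.

| Error distribution | One regressor | Two or more regressors |
|---|---|---|
| Has a square-integrable density | 1.358 | 1.358 |
| Any other continuous law | 2.241 | $\infty$ |

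The upper bound in the first row combines asymptotic linearity, Anderson's (1955) inequality, and a discrete form of the variance bound of Cacoullos (1982); see also Saumard (2019). The second row needs different arguments. With one regressor, fitting the null model acts on the scores as an oblique projection, along a monotone direction that depends on the data. We show that the worst such projection produces Brownian motion, and that every error law in the second row approaches this worst case.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The standardized test statistic

Consider the model
$$Y_i=\alpha_0+\alpha^\top X_i+\beta Z_i+\gamma(Z_i-\tau)_++e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are independent with a common continuous distribution function $F$. We call $F$ *regular* if it has a square-integrable density. All results concern the null hypothesis $\gamma=0$.

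The regressors $W_i=(Z_i,X_i^\top)^\top\in\mathbb R^q$ are nonrandom, and $q=1$ means that $X_i$ is absent. A vector is *centred* if its entries sum to zero. We assume that the centred design matrix has rank $q$. Let $\Pi$ be the orthogonal projection onto its column space, and let
$$\delta^2=\max_i\Pi_{ii}$$
be the largest leverage. The condition $\delta\to0$ forces $n\to\infty$. It holds almost surely for independent and identically distributed regressors with a finite nonsingular covariance matrix. If such regressors are independent of the errors, our bounds apply by conditioning.

For $r\in\mathbb R^n$ with midranks $R_1,\dots,R_n$, put $a(r)_i=\sqrt{12}\{R_i/(n+1)-1/2\}$. Fit the null model by any measurable minimizer of Jaeckel's (1972) dispersion $\langle a(r),r\rangle$, where $r$ is the residual vector. Write $\hat a$ for the scores of the fitted residuals and $a=a(e)$ for those of the errors. The statistic of Zhang and Li is
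$$T_n=\sup_\tau|R_n(\tau)|,\qquad R_n(\tau)=n^{-1/2}\sum_i\hat a_i(Z_i-\tau)I(Z_i\le\tau).$$
We let $\tau$ range over $\mathbb R$, so our upper bounds also cover any restricted range. We study
$$U_n=T_n/s_n,\qquad s_n^2=n^{-1}\sum_i(Z_i-\bar Z)^2 .$$

Let $c_i=(Z_i-\bar Z)/(\sqrt n\,s_n)$, so that $c$ is a centred unit vector. Let $g_u$ be the vector $(\min(c_i,u))_i$ minus its mean. As $u$ runs from $\min_i c_i$ to $\max_i c_i$, the number $t=\langle g_u,c\rangle$ increases continuously and strictly from 0 to 1. Write $h_t=g_u$. Then $h_0=0$, $h_1=c$, and, because the scores sum to zero,
$$U_n=\|\hat a\|_*,\qquad\text{where}\quad \|r\|_*=\sup_{0\le t\le1}|\langle r,h_t\rangle| .$$

With $\zeta\sim N(0,I_n)$, define $U_n^0=\|(I-\Pi)\zeta\|_*$. This is the standardized null limit of Zhang and Li, evaluated at the empirical design: their constant $c_\phi$ cancels the factor $\sqrt{12}\,Ef(e)$ in their $S_1(\tau)$.

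Finally, let $\mathbb B$ be a Brownian bridge and $\mathbb W$ a Brownian motion on $[0,1]$. Their supremum norms satisfy
$$P(\|\mathbb B\|>x)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2},\qquad P(\|\mathbb W\|>x)=4\sum_{k\ge0}(-1)^k\{1-\Phi((2k+1)x)\}.$$

### 2.2. Aligned scores without a density

Let $q=1$. Put $\kappa=\sqrt{12}/(n+1)$ and $H(y)=2P(e_1-e_2\le y)-1$, and define
$$\nu_i(b)=-Ea(e-bc)_i=\frac\kappa2\sum_jH\{b(c_i-c_j)\},\qquad m(b)=\langle\nu(b),c\rangle .$$
The function $m$ is odd, continuous and nondecreasing. Since $\sum_{i<j}(c_i-c_j)^2=n$ and $|c_i|\le\delta$,
$$m(\infty)=\frac\kappa2\sum_{i<j}|c_i-c_j|\ge\frac{\kappa n}{4\delta}>\frac1{2\delta}.$$
For $|w|\le1/(2\delta)$, let $b_w$ be the solution of $m(b)=w$ nearest to zero, and set
$$v(w)=\nu(b_w)/w\quad(w\neq0),\qquad v(0)=c. \tag{1}$$
For larger $|w|$, set $v(w)=v(1/(2\delta))$. Each $v(w)$ is a nonrandom centred vector whose entries are a nondecreasing function of $Z_i$, and $\langle v(w),c\rangle=1$.

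**Theorem 2.1.** *Let $q=1$ and $\delta\to0$. The continuous distribution $F$ may vary arbitrarily with $n$. With $S=\langle a,c\rangle$,*
$$\|\hat a-a+S\,v(S)\|_*=o_P(1). \tag{2}$$
*Moreover, for all $x>0$ and $\varepsilon>0$,*
$$P(U_n^0>x+\varepsilon)-o(1)\le P(U_n>x)\le P(\|\mathbb W\|>x)+o(1). \tag{3}$$

*Remark 1.* Classical asymptotic linearity gives (2) with $c$ in place of $v(S)$, which is an orthogonal projection. The lower bound in (3) shows that this is the most favourable case. Asymptotically, a failure of regularity can only increase the type I error of a test calibrated by $U_n^0$.

### 2.3. Least favourable null distributions

Define the worst-case null probability
$$\mathcal P_q(F,x)=\lim_{d\downarrow0}\ \sup P_F(U_n>x),$$
where the supremum is over all sample sizes and all designs with $q$ regressors and $\delta\le d$. Our main result evaluates it in every case.

**Theorem 2.2.** *Let $F$ be continuous and $x>0$.*

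1. *If $F$ is regular, then $\mathcal P_q(F,x)=P(\|\mathbb B\|>x)$ for every $q\ge1$.*
2. *If $F$ is not regular, then $\mathcal P_1(F,x)=P(\|\mathbb W\|>x)$.*
3. *If $F$ is not regular, then $\mathcal P_q(F,x)=1$ for every $q\ge2$.*

*Remark 2.* There is no intermediate case, however slowly $\int f^2$ diverges. Part 1 requires no moments or smoothness of the errors. Its bound is approached by the design $Z_i=i^{-1/2}$. Replicating a design does not change the law of $U_n^0$, so Kolmogorov's law is also the least upper bound of the standardized limits of Zhang and Li over finitely supported covariate distributions.

### 2.4. A test valid in finite samples

For one regressor, the leverage condition can be dropped at the cost of a larger critical value. Put
$$U_n^+=\sup_t\max\{|\langle a,h_t\rangle|,\ |\langle a,c-h_t\rangle|\}.$$
The vector $a$ is a uniformly random permutation of fixed scores, so the law of $U_n^+$ does not depend on $F$.

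**Theorem 2.3.** *Let $q=1$. For every $n\ge2$, every design and every continuous $F$, almost surely $U_n\le U_n^++\sqrt6/(n+1)$. For every $x>0$,*
$$P\Big(U_n>x+\frac{\sqrt6}{n+1}\Big)\le P(U_n^+>x)\le4e^{-x^2/2}.$$

By Theorem 2.2, the constant $1/2$ in the exponent cannot be increased. The resulting tests need neither resampling nor a density estimate.

> **Algorithm 1.**
> 1. Fit the null model by ranks and compute $\hat a$.
> 2. Compute $U_n=\max_j|R_n(Z_j)|/s_n$.
> 3. Reject linearity if $U_n$ exceeds the appropriate entry of Table 1.

**Table 1.** Critical values for $U_n$, to three decimals.

| Guarantee | 10% | 5% | 1% |
|---|---|---|---|
| Asymptotic: regular $F$, any $q$ | 1.224 | 1.358 | 1.628 |
| Asymptotic: uniform over continuous $F$, $q=1$ | 1.960 | 2.241 | 2.807 |
| Finite-sample: $q=1$ (rounded up; add $\sqrt6/(n+1)$) | 2.717 | 2.961 | 3.462 |

## 3. Examples

### 3.1. Uniform design

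Let $q=1$, let $Z$ be uniform, and let $F$ be regular. The limit of $R_n(\tau)/s_n$ has largest variance $1/16$, compared with $1/4$ for $\mathbb B$. Algorithm 1 is therefore markedly conservative here. The extremal designs spread the variance of $Z$ over many scales, and the approach to Kolmogorov's law in our construction is logarithmically slow.

### 3.2. A bounded design with irregular errors

Irregular errors matter even for a fixed bounded design. Let $Z$ take the values $0,1,20$ in limiting proportions $0.495,0.495,0.01$. Suppose that $H(y)\sim Cy^\rho$ as $y\downarrow0$. Regular errors have $\rho=1$, and gamma errors with shape $1/4$ have $\rho=1/2$.

Put $g(z)=\min(z,1)$, and let $Z'$ be an independent copy of $Z$. For bounded $w$ we have $b_w/\sqrt n\to0$. Hence (1) and (2) show that $T_n$ converges in law to the modulus of a centred normal variable with variance
$$\operatorname{Var}\{g(Z)-\Lambda_\rho Z\},\qquad \Lambda_\rho=\frac{E\{|Z-Z'|^\rho\,|g(Z)-g(Z')|\}}{E|Z-Z'|^{1+\rho}} .$$
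This variance is $0.220$ for $\rho=1$ and $0.320$ for $\rho=1/2$. With the gamma errors, a nominal 5% test calibrated by $U_n^0$ has limiting size 10.4%.

## 4. Discussion

Although the null limit of the bent line statistic depends on the design, its envelope over designs is a classical law whenever a finite critical value exists. The error distribution affects this envelope only through the square-integrability of its density. A rejection by Algorithm 1 needs no further calibration. For regular errors, a design-specific calibration will usually be more powerful.

We leave two extensions open. The first is to other score functions, since our proof of (2) uses the pairwise form of Wilcoxon scores. The second is the best finite-sample critical value over all designs with one regressor. At the 5% level, our results place it between 2.241 and 2.961, apart from the term $\sqrt6/(n+1)$.

## Appendix A

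For a vector $r$, write $r_{ij}=r_i-r_j$, and likewise $W_{ij}=W_i-W_j$. We use the identities
$$\langle a(r),v\rangle=\frac\kappa2\sum_{i<j}\operatorname{sgn}(r_{ij})v_{ij},\qquad n\langle r,v\rangle=\sum_{i<j}r_{ij}v_{ij}, \tag{A.1}$$
the second for centred vectors. If $Q^{ij}$ is a function of $(e_i,e_j)$ with $|Q^{ij}|\le M$, then
$$\operatorname{Var}\sum_{i<j}Q^{ij}\le4nM\sum_{i<j}E|Q^{ij}|. \tag{A.2}$$
Indeed, each pair meets fewer than $2n$ pairs, and each corresponding covariance is at most $2M\,E|Q^{ij}|$.

We also use two published facts about a centred Gaussian vector $Y$ and a closed convex set $C$.

* The function $y\mapsto P(Y+y\in C)$ is log-concave (Prékopa, 1973). Its value at a convex combination of points is thus at least its smallest value at those points.
* If $C=-C$, this function is largest at $y=0$ (Anderson, 1955). Thus increasing the covariance of $Y$ in the positive semidefinite order cannot increase $P(Y\in C)$.

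We begin with five lemmas.

**Lemma A.1.** *Almost surely, every linear combination $v$ of the regressor columns and the constant satisfies*
$$|\langle\hat a,v\rangle|\le\tfrac14\kappa q(q+1)\max_{i,j}|v_{ij}|.$$
*In particular, $|\langle\hat a,c\rangle|\le\sqrt6/(n+1)$ when $q=1$.*

*Proof.* The dispersion is $(\kappa/2)\sum_{i<j}|r_{ij}|$. At a minimizer there are numbers $\sigma^{ij}\in[-1,1]$, equal to $\operatorname{sgn}(r_{ij})$ for untied pairs, such that
$$\sum_{i<j}\sigma^{ij}W_{ij}=0. \tag{A.3}$$
It suffices to show that at most $q(q+1)/2$ pairs are tied.

Fix a forest with $q+1$ edges on $\{1,\dots,n\}$. There are nonrandom coefficients on its edges, not all zero, with $\sum\lambda^{ij}W_{ij}=0$. If all these pairs are tied, then $\sum\lambda^{ij}e_{ij}=0$. This relation among the errors is nontrivial because a forest has no cycles, so it has probability zero. A spanning forest of the tied pairs therefore has at most $q$ edges, which gives the count. The last assertion uses $|c_{ij}|\le\sqrt2$. ∎

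**Lemma A.2.** *If $c_i\ge c_j$, then $(h_t)_{ij}$ is continuous and nondecreasing in $t$, from $0$ to $c_{ij}$. For $0=t_0<\dots<t_k=1$, the increments $d_j=h_{t_j}-h_{t_{j-1}}$ have nonnegative inner products, and for all real $\theta_j$,*
$$\Big\|\sum_j\theta_jd_j\Big\|^2\le\sum_j\theta_j^2(t_j-t_{j-1}). \tag{A.4}$$
*In particular, $\|h_t-h_s\|^2\le|t-s|$ and $\max_i|(h_t)_i|\le2\delta$.*

*Proof.* For $u<u'$, the function $z\mapsto\min(z,u')-\min(z,u)$ is nondecreasing. This gives the first assertion and, by (A.1), the nonnegativity of $\langle d_j,d_l\rangle$. Also $\sum_l\langle d_j,d_l\rangle=\langle d_j,c\rangle=t_j-t_{j-1}$. Expanding the square and using $\theta_j\theta_l\le(\theta_j^2+\theta_l^2)/2$ proves (A.4). Finally, $h_t$ is centred and $|(h_t)_{ij}|\le|c_{ij}|\le2\delta$. ∎

**Lemma A.3.** *For every $v\in\mathbb R^n$, $E\langle a,v\rangle^2\le\|v\|^2$ and $Ee^{\langle a,v\rangle}\le e^{\|v\|^2/2}$.*

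*Let $\delta\to0$, let $k_t=h_t$ or $k_t=(I-\Pi)h_t$, and let $\Gamma_n$ be functionals on $C[0,1]$ with a common Lipschitz constant. Then, for $\varepsilon>0$,*
$$P\{\Gamma_n(\langle a,k_\cdot\rangle)>x\}\le P\{\Gamma_n(\langle\zeta,k_\cdot\rangle)>x-\varepsilon\}+o(1),$$
*and the same holds with $a$ and $\zeta$ exchanged.*

*Proof.* We use the projection method of Hájek and Šidák (1967). Put
$$\eta_i=\sqrt{12}\{F(e_i)-1/2\}.$$
Then $a=E(\eta\mid\text{ranks})$ and $Ee^{y\eta_i}=\sinh(\sqrt3y)/(\sqrt3y)\le e^{y^2/2}$. Jensen's inequality gives the two moment bounds. For centred $v$, the variance formula for random permutations gives $E\langle a,v\rangle^2=n\|v\|^2/(n+1)$. Hence
$$E\langle\eta-a,v\rangle^2=\|v\|^2/(n+1). \tag{A.5}$$

Both processes start at zero. By Lemma A.2 and the exponential bound, their increments have fourth moments at most $C|t-s|^2$, so both are tight.

The functions $\langle k_s,k_t\rangle$ are bounded and equicontinuous. Any subsequence therefore has a further subsequence along which they converge. Since $\max_i|(k_t)_i|\le3\delta$, Lindeberg's theorem and (A.5) show that the two processes have the same weak limit along it. Their bounded Lipschitz distance thus tends to zero, which implies the assertion. ∎

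The next lemma is the main step in the upper bound for irregular errors.

**Lemma A.4.** *Let $c_1\le\dots\le c_n$ and $x>0$. For almost every $w$, every centred nondecreasing vector $v$ with $\langle v,c\rangle=1$ satisfies*
$$P\{\|\zeta-wv\|_*\le x\mid\langle\zeta,c\rangle=w\}\ge P\{\|\mathbb W\|\le x\mid\mathbb W(1)=w\}.$$

*Proof.* **Step 1: an inequality for killed Brownian motion.** Let $\varphi_s$ be the $N(0,s)$ density, and put
$$\vartheta_s(y)=\sum_{k\in\mathbb Z}(-1)^k\varphi_s(y-2kx),\qquad \pi_s(y)=\vartheta_s(y)I(|y|\le x).$$
By the reflection principle, $\pi_s$ is the subdensity of $\mathbb W(s)$ on the event $\sup_{[0,s]}|\mathbb W|\le x$. Since $\vartheta_s(y+2x)=-\vartheta_s(y)$, we have $\vartheta_s\le\pi_s$ on $[-2x,2x]$. The same antiperiodicity gives, for $0<p<s$,
$$\int_{-x}^x\vartheta_p(z)\vartheta_{s-p}(y-z)\,dz=\int_{\mathbb R}\varphi_p(z)\vartheta_{s-p}(y-z)\,dz=\vartheta_s(y).$$
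Applying this for $|y|\le x$ yields
$$\pi_p*\pi_{s-p}\ge\pi_s. \tag{A.6}$$
This also holds for $p\in\{0,s\}$ if $\pi_0$ denotes the point mass at zero.

Now let $t_k\in[0,s]$ and $\theta_k\in[0,1]$ be finite nondecreasing sequences. We claim that, for almost every $y$,
$$P\{\max_k|\mathbb W(t_k)-\theta_ky|\le x\mid\mathbb W(s)=y\}\ge\pi_s(y)/\varphi_s(y). \tag{A.7}$$
By log-concavity it suffices to treat sequences $\theta$ consisting of zeros followed by ones. For a suitable $p\in[0,s]$, the event then contains
$$\Big\{\sup_{t\le p}|\mathbb W(t)|\le x,\quad\sup_{p\le t\le s}|\mathbb W(s)-\mathbb W(t)|\le x\Big\}.$$
By independence of increments and time reversal, the subdensity of $\mathbb W(s)$ on this event is $\pi_p*\pi_{s-p}$. Thus (A.6) proves (A.7).

**Step 2: reduction to two blocks.** Every admissible $v$ is a convex combination of admissible vectors that are constant on $\{1,\dots,l\}$ and on $\{l+1,\dots,n\}$, for $1\le l<n$. There is exactly one such vector for each $l$, because $\sum_{i>l}c_i>0$. By log-concavity we may assume that $v$ is one of them.

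Put $r=\zeta-\bar\zeta\mathbf 1-\langle\zeta,c\rangle v$. Then $r$ is orthogonal to $\mathbf 1$ and $c$, and we must bound $\|r\|_*=\sup_u|V(u)|$, where $V(u)=\sum_ir_i\min(c_i,u)$. We have $V(c_1)=V(c_n)=0$. On $[c_k,c_{k+1}]$, the function $V$ agrees with the affine function
$$\ell_k(u)=\sum_{i\le k}r_i(c_i-u).$$

For $k\in\{0,\dots,n\}\setminus\{l\}$, let $u_k$ be the mean of the $c_i$ with $\min(k,l)<i\le\max(k,l)$, and put $J_k=\ell_k(u_k)$. The $u_k$ are nondecreasing, and $u_0<u_n$.

For $1\le k<l$ we have $c_k\le c_{k+1}\le u_k$, so $V(c_{k+1})$ lies between $V(c_k)$ and $J_k$. For $l<k<n$ we have $u_k\le c_k\le c_{k+1}$, so $V(c_k)$ lies between $V(c_{k+1})$ and $J_k$. Induction from the two ends gives
$$\|r\|_*\le\max_k|J_k|. \tag{A.8}$$

**Step 3: embedding in Brownian motion.** Define vectors $p_k$ by
$$(p_k)_i=(c_i-u_k)I(i\le k)+(u_k-u_0)I(i\le l).$$
Then $p_k$ is the orthogonal projection of $c$ onto the following subspace $E_k$.

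* For $k<l$, $E_k$ consists of the centred vectors supported on $\{1,\dots,l\}$ that are constant on $\{k+1,\dots,l\}$.
* For $k>l$, $E_k$ consists of the vectors supported on $\{1,\dots,k\}$ that sum to zero on each of $\{1,\dots,l\}$ and $\{l+1,\dots,k\}$.

These subspaces increase with $k$. With $t_k=\|p_k\|^2$, the variables $\langle\zeta,p_k\rangle$ and $\langle\zeta,c\rangle$ therefore have the joint law of $\mathbb W(t_k)$ and $\mathbb W(1)$.

The vector $r-\zeta$ is constant on each block, so
$$\langle\zeta,p_k\rangle=\langle r,p_k\rangle=J_k+(u_k-u_0)\sum_{i\le l}r_i .$$
Since $J_n=0$, it follows that
$$J_k=\langle\zeta,p_k\rangle-\theta_k\langle\zeta,p_n\rangle,\qquad\theta_k=\frac{u_k-u_0}{u_n-u_0}.$$
Put $s=t_n$, which is less than 1 because $c\notin E_n$. If $s=0$, all $J_k$ vanish and the lemma is immediate. Otherwise (A.7) and (A.8) show that the subdensity of $\langle\zeta,c\rangle$ on $\{\|r\|_*\le x\}$ is at least
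$$\pi_s*\varphi_{1-s}\ge\pi_s*\pi_{1-s}\ge\pi_1,$$
where the last step is (A.6). Division by $\varphi_1$ completes the proof. ∎

The last lemma supplies the extremal designs for irregular errors.

**Lemma A.5.** *Suppose $F$ is not regular. Fix $W_1,\dots,W_L\in\mathbb R^q$ and affinely independent $\omega_0,\dots,\omega_q\in\mathbb R^q$. Divide the other $n-L$ indices into groups $G_0,\dots,G_q$ whose sizes differ by at most one, and put $W_i=\omega_j/\sqrt n$ for $i\in G_j$. Then $\hat a_i\to\eta_i$ in probability for each $i\le L$.*

*Proof.* First, $H(y)/y\to\infty$ as $y\downarrow0$. Indeed, the densities $f_y(z)=\{F(z+y)-F(z)\}/y$ converge in distribution to $F$, and
$$\int f_y^2=y^{-2}E(y-|e_1-e_2|)_+\le H(y)/y .$$
If the right side were bounded along a sequence, a weak limit in $L^2$ would be a square-integrable density of $F$.

Let $\hat b$ be the error in the fitted slope vector. By (A.1) and (A.3),
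$$\frac\kappa2\sum_{i<j}\{\operatorname{sgn}(e_{ij})-\sigma^{ij}\}\,\hat b^\top W_{ij}=\hat b^\top\sum_ia_iW_i .$$
Every summand on the left is nonnegative. By affine independence, there is $d>0$ such that every $b$ satisfies $b^\top(\omega_j-\omega_l)\ge d\|b\|$ for some $j\ne l$. Define
$$N^{jl}=\kappa n^{-1/2}\,\#\{(i,i')\in G_j\times G_l:\ 0<e_i-e_{i'}<d\varepsilon/\sqrt n\}.$$
On the event $\|\hat b\|\ge\varepsilon$, the identity gives
$$d\min_{j\ne l}N^{jl}\le\Big\|\sum_ia_iW_i\Big\|.$$
The right side is $O_P(1)$ by Lemma A.3. Each $EN^{jl}$ is of order $\sqrt n\,H(d\varepsilon/\sqrt n)\to\infty$, and $\operatorname{Var}N^{jl}=o(EN^{jl})$ by (A.2). Thus $P(\|\hat b\|\ge\varepsilon)\to0$.

It follows that $\max_i|\hat b^\top W_i|=o_P(1)$. The Glivenko–Cantelli theorem and the uniform continuity of $F$ now give the claim. ∎

For these designs, let $\Sigma$ be the covariance matrix of the uniform law on $\omega_0,\dots,\omega_q$. It is positive definite, and direct calculation shows that
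$$\sum_i(W_i-\bar W)(W_i-\bar W)^\top\to\Omega:=\Sigma+\sum_{i\le L}W_iW_i^\top,\qquad\delta^2\to\max_{i\le L}W_i^\top\Omega^{-1}W_i. \tag{A.9}$$

### Proof of Theorem 2.1

Up to an additive constant, the fitted residual vector is $e-\hat bc$ for some $\hat b$. Define
$$D(t,b)=\langle a-a(e-bc),h_t\rangle=\frac\kappa2\sum_{c_i>c_j}\{\operatorname{sgn}(e_{ij})-\operatorname{sgn}(e_{ij}-bc_{ij})\}(h_t)_{ij}. \tag{A.10}$$
By Lemma A.2, $D$ is nondecreasing in $b$ and monotone in $t$, and every nonzero summand has the sign of $b$. Monotonicity of this kind goes back to Jurečková (1969). From (A.2),
$$\operatorname{Var}D(t,b)\le28\,\delta\,|m(b)|, \tag{A.11}$$
whatever $F$ may be.

Put $\Psi(t,w)=w\langle v(w),h_t\rangle$. For $b<b'$, (A.10) gives
$$0\le ED(t,b')-ED(t,b)\le m(b')-m(b).$$
Consequently $ED(t,b)=\Psi(t,m(b))$ whenever $|m(b)|\le1/(2\delta)$. Moreover, $\Psi(t,\cdot)$ is nondecreasing and 1-Lipschitz on $\mathbb R$, and $\Psi(1,w)=w$.

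Fix $\varepsilon>0$ and a positive integer multiple $K$ of $\varepsilon$. Eventually $K<1/(2\delta)$. For each $w\in\varepsilon\mathbb Z\cap[-K,K]$, divide $[0,1]$ into at most $K/\varepsilon$ intervals on which $\Psi(\cdot,w)$ changes by at most $\varepsilon$. By (A.11) and Chebyshev's inequality, with probability tending to one, $|D(t,b_w)-\Psi(t,w)|\le\varepsilon$ for all these $w$ and all endpoints $t$. Monotonicity, first in $t$ and then in $b$, gives
$$\sup_t\ \sup_{|b|\le b_K}|D(t,b)-\Psi(t,m(b))|\le3\varepsilon. \tag{A.12}$$

Lemma A.1 gives $|D(1,\hat b)-S|\le\sqrt6/(n+1)$, which is eventually less than $\varepsilon$. Suppose that (A.12) holds and $|S|\le K-4\varepsilon$. Monotonicity forces $|\hat b|\le b_K$. Taking $t=1$ in (A.12) gives $|m(\hat b)-S|\le4\varepsilon$, and hence
$$\sup_t|D(t,\hat b)-\Psi(t,S)|\le7\varepsilon .$$
Since $ES^2\le1$ and $K$ is arbitrary, (2) follows.

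Thus $U_n=\Gamma_n(\langle a,h_\cdot\rangle)+o_P(1)$, where $\Gamma_n(f)=\sup_t|f(t)-\Psi(t,f(1))|$ is 2-Lipschitz. By Lemma A.3 we may replace $a$ by $\zeta$, at the cost of an arbitrarily small change in $x$. With $w=\langle\zeta,c\rangle$, the resulting variable is
$$\|\zeta-wv(w)\|_*=\|(I-\Pi)\zeta+w\{c-v(w)\}\|_* .$$
Condition on $w$, which is independent of $(I-\Pi)\zeta$. Anderson's inequality gives the lower bound in (3). Lemma A.4 and the continuity of the law of $\|\mathbb W\|$ give the upper bound. ∎

### Proof of Theorem 2.2

**Part 1, upper bound.** Take any sequence of designs with $\delta\to0$. We first establish asymptotic linearity uniformly in $t$.

Let the columns of $A$ be an orthonormal basis of the range of $\Pi$. Write $A_i$ for its rows and $A_{ij}=A_i-A_j$. Let $\mathcal V$ consist of the columns of $A$ and the vectors $h_t$. For $v\in\mathcal V$ we have $\|v\|\le1$ and $|v_{ij}|\le\|A_{ij}\|\le2\delta$. By (A.1) and the Cauchy–Schwarz inequality, every centred $v$ satisfies
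$$\sum_{i<j}\|A_{ij}\|^2=nq,\qquad\sum_{i<j}\|A_{ij}\|\,|v_{ij}|\le n\sqrt q\,\|v\|. \tag{A.13}$$
Put $\lambda=\sqrt{12}\int f^2$. We claim that, for each $K$,
$$\sup_{v\in\mathcal V}\ \sup_{\|b\|\le K}|\langle a-a(e-Ab),v\rangle-\lambda\langle Ab,v\rangle|=o_P(1). \tag{A.14}$$

Since $f\in L^2$, the density of $e_1-e_2$ is continuous and attains its maximum $\int f^2$ at zero. For fixed $b$ and a fixed index of $v$, the expression inside the absolute value therefore has mean $o(1)$ and variance $O(\delta)$, by (A.1), (A.2) and (A.13).

Moving $b$ by at most $\varepsilon$ changes the first inner product by at most
$$\kappa\sum_{i<j}I(|e_{ij}-b^\top A_{ij}|\le\varepsilon\|A_{ij}\|)\,\|A_{ij}\|.$$
For $v=h_t$, moving the index within $[t,t+\varepsilon]$ changes it by at most
$$\kappa\sum_{i<j}I(|e_{ij}|\le K\|A_{ij}\|)\,|(h_{t+\varepsilon}-h_t)_{ij}| .$$
These bounds have means at most $2\lambda q\varepsilon$ and $2\lambda K\sqrt{q\varepsilon}$, and variances $O(\delta)$. The linear term changes by at most $\lambda\varepsilon$ and $\lambda K\sqrt\varepsilon$, respectively. Taking a finite grid and then letting $\varepsilon\downarrow0$ proves (A.14).

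The vector $-A^\top a(e-Ab)$ is a subgradient of the convex dispersion at $b$. By (A.14) it equals $\lambda b-A^\top a+o_P(1)$ uniformly on balls, and $A^\top a=O_P(1)$. For large $K$, with probability close to one, its inner product with $b$ is positive on the whole sphere $\|b\|=K$. All minimizers then lie in the ball, so $\hat b=O_P(1)$. Lemma A.1 now gives $\lambda\hat b=A^\top a+o_P(1)$, and (A.14) yields
$$U_n=\|(I-\Pi)a\|_*+o_P(1).$$
By Lemma A.3 it remains to bound $U_n^0$.

The unit vector $c$ lies in the range of $\Pi$. In the notation of Lemma A.2, with $\Delta_j=t_j-t_{j-1}$,
$$\Big\|(I-\Pi)\sum_j\theta_jd_j\Big\|^2\le\sum_j\theta_j^2\Delta_j-\Big(\sum_j\theta_j\Delta_j\Big)^2=\operatorname{Var}\sum_j\theta_j\{\mathbb B(t_j)-\mathbb B(t_{j-1})\}.$$
Anderson's inequality on finite grids and continuity of the paths give $P(U_n^0>x)\le P(\|\mathbb B\|>x)$.

**Part 1, lower bound.** First let $q=1$ and $Z_i=i^{-1/2}$. Then $ns_n^2\ge\log n-4$, so $\delta\to0$. If the threshold $\tau$ corresponds to $t$, then
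$$0\le t-\|h_t\|^2=\langle h_t,c-h_t\rangle\le\frac{\sum_i\min(Z_i,\tau)(Z_i-\tau)_+}{ns_n^2}\le\frac{\tau\sum_{i<\tau^{-2}}i^{-1/2}}{ns_n^2}\le\frac2{ns_n^2}.$$
For $s\le t$, Lemma A.2 gives $\|h_s\|^2\le\langle h_s,h_t\rangle\le s$. The covariance of $\langle\zeta,h_t-tc\rangle$ therefore tends to $\min(s,t)-st$. By tightness, $U_n^0$ converges in law to $\|\mathbb B\|$, and hence so does $U_n$.

For general $q$, take $q$ copies of this design and let $X$ consist of the indicators of $q-1$ copies. The centred indicators are orthogonal to every function of $Z$. The covariance above is unchanged, and still $\delta\to0$.

**Part 2.** The upper bound follows from Theorem 2.1. For the lower bound, use Lemma A.5 with $\omega_0=-1$, $\omega_1=1$ and $Z_i=i^{-1/2}$ for $i\le L$. By (A.9),
$$ns_n^2\to\sigma_L^2:=1+\sum_{i\le L}i^{-1},\qquad\delta\to1/\sigma_L .$$
For fixed $\tau>0$, Lemmas A.1 and A.5 give
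$$\sqrt nR_n(\tau)=\sum_i\hat a_iZ_i-\sum_i\hat a_i(Z_i-\tau)_+=-\sum_{i\le L}\eta_i(i^{-1/2}-\tau)_++o_P(1).$$
Take $\tau=L^{-t/2}$ with $t$ in a finite set $\mathcal T\subset(0,1]$. Then
$$U_n\ge\max_{t\in\mathcal T}|\Xi_L(t)|-o_P(1),\qquad\Xi_L(t)=\sigma_L^{-1}\sum_{i\le L^t}\eta_i(i^{-1/2}-L^{-t/2}).$$
The part of $\Xi_L(t)$ involving $L^{-t/2}$ has variance at most $\sigma_L^{-2}$. The other part has independent increments and variance tending to $t$ as $L\to\infty$. By Lindeberg's theorem, the finite-dimensional laws of $\Xi_L$ converge to those of $\mathbb W$.

Let $n\to\infty$, then $L\to\infty$, and finally let $\mathcal T$ increase to a dense set. Since $1/\sigma_L\to0$, we obtain $\mathcal P_1(F,x)\ge P(\|\mathbb W\|>x)$.

**Part 3.** Let $\mathbf u_1,\dots,\mathbf u_q$ be the coordinate vectors, the first coordinate being $Z$. Use Lemma A.5 with
$$\omega_0=0,\quad\omega_1=\mathbf u_1+\mathbf u_2,\quad\omega_2=2\mathbf u_1,\quad\omega_j=\mathbf u_j\ (j\ge3),\qquad W_1=\dots=W_L=\mathbf u_2 .$$
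By (A.9), $\lim\delta^2=\mathbf u_2^\top(\Sigma+L\mathbf u_2\mathbf u_2^\top)^{-1}\mathbf u_2<1/L$. Also $ns_n^2$ tends to the variance of a variable with values in $[0,2]$, which is at most 1.

Put $C_j=n^{-1/2}\sum_{i\in G_j}\hat a_i$. Lemma A.1, applied to the first two regressors, gives
$$C_1+2C_2=o(1),\qquad C_1+\sum_{i\le L}\hat a_i=o(1).$$
Consequently
$$\sqrt nR_n(n^{-1/2})=C_1+C_2=-\frac12\sum_{i\le L}\eta_i+o_P(1),$$
and $\liminf_nP(U_n>x)\ge P(|\sum_{i\le L}\eta_i|>2x)$. The right side tends to 1 as $L\to\infty$. ∎

### Proof of Theorem 2.3

By (A.10), $D(t,\hat b)$ lies between $0$ and $D(1,\hat b)=S-\langle\hat a,c\rangle$. Hence $\langle\hat a,h_t\rangle$ lies between $\langle a,h_t\rangle$ and $\langle a,h_t-c\rangle+\langle\hat a,c\rangle$. Lemma A.1 gives $U_n\le U_n^++\sqrt6/(n+1)$.

Order the observations so that $c_1\le\dots\le c_n$, and let $\bar c_k$ be the mean of $c_{k+1},\dots,c_n$. The scores are exchangeable and sum to zero, so
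$$M_k=E(S\mid a_1,\dots,a_k)=\sum_{i\le k}a_i(c_i-\bar c_k),\qquad0\le k<n .$$
On $[c_k,c_{k+1}]$, the function $V(u)=\sum_ia_i\min(c_i,u)$ equals $\sum_{i\le k}a_i(c_i-u)$. Since $c_k\le c_{k+1}\le\bar c_k$, the value $V(c_{k+1})$ lies between $V(c_k)$ and $M_k$. Starting from $V(c_1)=0$, we obtain $\|a\|_*\le\max_k|M_k|$.

Doob's inequality and Lemma A.3 give
$$P(\|a\|_*>x)\le e^{-x^2}\big(Ee^{xS}+Ee^{-xS}\big)\le2e^{-x^2/2}.$$
The vectors $h_t-c$ are the centred hinge vectors of the design $-c$, so the same bound holds for $\sup_t|\langle a,c-h_t\rangle|$. Adding the two bounds completes the proof. ∎
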